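# Learning with average Hölder smoothness: optimal rates for each distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Kontorovich and Kornowski determined, up to logarithmic factors, the realizable minimax rate of average-Hölder classes under the least favorable marginal distribution. We determine it for each marginal separately, with no logarithmic loss. The only assumption is that the support has finite doubling dimension $d$. Given $2n$ examples, the nearest neighbor rule is within a factor $O(d^\beta)$ of the best learner that has $n$ examples and knows both the marginal and the class. This factor is sharp for the nearest neighbor rule, and a factor polynomial in $d$ is unavoidable for any learner that does not know the marginal.

For the agnostic setting we give a polynomial-time learner with no tuning parameters. Up to constants depending on $d$, it is within one logarithm of optimal for every marginal. It is optimal whenever the underlying modulus of smoothness is polynomial with exponent different from $1/2$. The results cover strong and weak average smoothness, and show that the two can have different minimax rates.

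## 1. Introduction

Average smoothness, introduced by Ashlagi, Gottlieb and Kontorovich [1], measures a function by the mean of its local slope under the data distribution. A function may then be rough where data are rare and still be easy to learn. Hanneke, Kontorovich and Kornowski [2] extended the notion to Hölder exponents $\beta\in(0,1]$. On a $d$-dimensional space they proved that the realizable minimax risk is $\widetilde\Theta(n^{-\beta/(d+\beta)})$. In the agnostic setting they obtained $\widetilde O(n^{-\beta/(d+2\beta)})$, which they later achieved in polynomial time [3].

Although the function class depends on the marginal $\mu$, these rates do not. The upper bounds use only the covering numbers of the space, and the lower bound uses a purpose-built discrete marginal that changes with the accuracy. They leave open how hard the problem is under a given distribution, and whether one learner can be optimal under all distributions at once. The difference can be polynomial in $n$.

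**Our contributions.** We answer both questions using a modulus $\Phi(t)$. It measures how much the class can vary, on average, over balls of probability $t$.

- **Realizable rate for each marginal (Theorems 1 and 3).** The minimax risk is characterized by $\sup_t(1-t)^n\Phi(t)$, up to a factor $O(d^\beta)$ in the risk and a factor 2 in the sample size. The nearest neighbor rule attains it for all marginals and all classes simultaneously.

- **Agnostic rate for each marginal (Theorems 2 and 3).** Up to constants depending on $d$, the minimax excess risk lies between the maximum and the sum of $\Phi(t)/\sqrt{nt}$ over dyadic $t\ge1/n$. A linear program attains the upper bound. A variant works in every separable metric space.

- **The role of the dimension (Theorem 4).** The factor $d^\beta$ cannot be improved for the nearest neighbor rule. Any learner that does not know $\mu$ must lose a factor of order $(d/\log d)^{\beta/2}$ on some marginal.

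- **Explicit rates (Section 7).** On the cube, every exponent in $(\beta/(d+\beta),\beta/d]$ occurs for some fixed density. Under the uniform distribution, the strong class has rate $n^{-\beta/d}$ and the weak class has rate $n^{-\beta/d}\log n$. Maximizing over $\mu$ recovers the realizable rate of [2] without its logarithms.

### 1.1 Related work

The closest works are [1, 2, 3]. Learning under a fixed marginal goes back to Benedek and Itai [4]. Competing with such a learner without knowing the marginal is studied in [5, 6]. The obstruction behind Theorem 4(b), that different marginals can generate indistinguishable samples, is a known one [6].

Design-dependent rates for worst-case Hölder or Lipschitz functions on an interval, with Gaussian noise, appear in [7, 8]. Noiseless recovery of Sobolev functions from uniform samples is treated in [9]. Balls of prescribed probability are standard in nearest neighbor analysis [10], and our modulus is a relative of the averaged modulus of Sendov and Popov [11]. These works do not treat the classes studied here.

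We use several known techniques. The random partition in our lower bound is that of Calinescu, Karloff and Rabani [12], with the analysis of [13, 14]. Letting its scale vary in space follows Lee and Naor [15]. The agnostic learner combines chaining with the coding of labelings by trees, as in [16]. It is related to total variation penalties on neighbor graphs [17], which were analyzed under densities bounded above and below.

## 2. Preliminaries

**Setting.** Let $(\Omega,\rho)$ be a separable metric space, and let $\mathcal D$ be a distribution on $\Omega\times[0,1]$ with marginal $\mu$. Functions are Borel. The risk of $f:\Omega\to[0,1]$ is $L_{\mathcal D}(f)=\mathbb E|f(X)-Y|$. For a sample $S$ of size $n$, we write $L_S$ for the empirical risk and $\mu_n$ for the empirical marginal. The letters $c,C$ denote positive absolute constants unless stated otherwise.

**Metric notions.** Balls $B(x,r)$ are closed, $\mathcal N_\Omega(r)$ is the covering number, and $\operatorname{osc}_I f=\sup_I f-\inf_I f$. We say that $\mu$ has *dimension at most* $d\ge1$ if every ball of the metric space $\operatorname{supp}\mu$ can be covered by $2^d$ balls of half its radius. Such a measure may have atoms, gaps or unbounded support, and need not be a doubling measure. Iterating the definition gives the following packing bound.

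**(P)** A ball of radius $2^js$ in $\operatorname{supp}\mu$ contains at most $2^{(j+1)d}$ points with pairwise distances greater than $s$.

For $0<t<1$, let
$$r_t(x)=\min\{r\ge0:\mu(B(x,r))\ge t\}.$$
By the triangle inequality, $r_t$ is 1-Lipschitz.

### 2.1 Average smoothness

Fix $\beta\in(0,1]$. The slope of $f$ at $x$ is
$$\Lambda_f(x)=\sup_{y\ne x}\frac{|f(x)-f(y)|}{\rho(x,y)^\beta}.$$
An *envelope* is a function $\lambda:\Omega\to[0,\infty]$. A nonempty family $\mathcal E$ of envelopes defines the *slope class*
$$\mathcal F=\{f:\Omega\to[0,1]\ :\ \Lambda_f\le\lambda\text{ everywhere, for some }\lambda\in\mathcal E\}.$$
The three classes of [2] are of this form:

| Class | Envelopes |
|---|---|
| worst-case Hölder | $\lambda\equiv L$ |
| strong average Hölder | $\int\lambda\,d\mu\le L$ |
| weak average Hölder | $\sup_{v>0}v\,\mu(\lambda\ge v)\le L$ |

The realizable and agnostic minimax risks *at the marginal* $\mu$ are
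$$R_n=\inf_{\mathcal A}\sup_{f\in\mathcal F}\mathbb E\|\mathcal A(S)-f\|_{L_1(\mu)},\qquad 
R_n^{\rm ag}=\inf_{\mathcal A}\sup_{\mathcal D}\Big(\mathbb E L_{\mathcal D}(\mathcal A(S))-\inf_{f\in\mathcal F}L_{\mathcal D}(f)\Big).$$
In the first, $S$ consists of $n$ draws from $\mu$ labeled by $f$. In the second, $S\sim\mathcal D^n$ and $\mathcal D$ ranges over distributions with marginal $\mu$. The learners may be randomized and may depend on $\mu$ and $\mathcal F$.

## 3. Generalization bounds

The slope is not a local quantity: a small slope at $y$ constrains the function near every other point. We therefore define the *amplitude* that $\lambda$ allows on $B(x,r)$ as
$$a_\lambda(x,r)=\min\Big\{1,\ \inf_{y\in\Omega}\lambda(y)\,(\rho(x,y)+r)^\beta\Big\}\quad(r>0),\qquad a_\lambda(x,0)=0.$$
The *modulus* of an envelope, and of the class, is
$$\Phi_\lambda(t)=\int a_\lambda(x,r_t(x))\,d\mu(x),\qquad \Phi(t)=\sup_{\lambda\in\mathcal E}\Phi_\lambda(t)\qquad(0<t<1).$$
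We set $\Phi_\lambda(1)=\Phi(1)=1$. Both functions are nondecreasing. Our rates are expressed through
$$\Psi_n=\sup_{0<t<1}(1-t)^n\Phi(t),\qquad 
\Gamma_n=\max_{0\le k\le\log_2n}\sqrt{\frac{2^k}{n}}\,\Phi(2^{-k}),\qquad 
\Sigma_n=\sum_{0\le k\le\log_2n}\sqrt{\frac{2^k}{n}}\,\Phi(2^{-k}).$$
Here $k$ is an integer, and we allow real $n\ge1$ in $\Sigma_n$.

**Proposition 1.** *Every envelope $\lambda$ satisfies the following.*

1. *If $f:\Omega\to[0,1]$ and $\Lambda_f\le\lambda$, then $\operatorname{osc}_{B(x,r)}f\le2a_\lambda(x,r)$.*
2. *If $Q\ge1$, $r'>0$ and $\rho(x,x')+r\le Qr'$, then $a_\lambda(x,r)\le Q^\beta a_\lambda(x',r')$.*
3. *Let $X,X_1,\dots,X_m$ be independent draws from $\mu$, and let $\delta$ be the $j$-th smallest of the distances $\rho(X,X_i)$. Then $\mathbb E\,a_\lambda(X,\delta)=\mathbb E\,\Phi_\lambda(T)$, where $T$ is the $j$-th smallest of $m$ independent uniform variables on $(0,1)$.*

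For noisy labels we also need a uniform deviation bound. Fix $1\le\kappa\le n$, put $\gamma_k=\sqrt{\kappa2^k/n}$, and let $K$ be the largest integer with $\gamma_K\le1$. Given points $Z_1,\dots,Z_{2^K}$, let $P_k=\{Z_1,\dots,Z_{2^k}\}$ and let $\pi_k:\Omega\to P_k$ be the nearest neighbor map. Ties always go to the smallest index.

For a finite list $\mathcal I_k$ of nonempty subsets of $P_k$, put $M_k(u)=\sum_{I\in\mathcal I_k}\operatorname{osc}_Iu$. We call the list *$\kappa$-admissible* if
$$\sum_{v:P_k\to\{0,1\}}e^{-\kappa M_k(v)}\le6.$$
For $u:P_K\to[0,1]$, define
$$\operatorname{pen}(u)=\sum_{k=1}^K\gamma_k\Big(\tfrac12\|u\circ\pi_k-u\circ\pi_{k-1}\|_{L_1(\mu_n)}+2^{1-k}M_k(u)\Big).$$

**Proposition 2.** *For fixed points $Z_i$, fixed $\kappa$-admissible lists and $S\sim\mathcal D^n$,*
$$\mathbb E\sup_{u:P_K\to[0,1]}\big[L_{\mathcal D}(u\circ\pi_K)-L_S(u\circ\pi_K)-\operatorname{pen}(u)\big]\le\frac{10}{\sqrt n}.$$

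The propositions are proved in Sections 8.1 and 8.2.

## 4. Realizable learning algorithm

Let $e_m(f)$ be the expected $L_1(\mu)$ error of the nearest neighbor rule trained on $m$ examples labeled by $f$.

**Theorem 1.** *For every marginal on a separable metric space, every slope class and all $m>n\ge1$,*
$$\sup_{f\in\mathcal F}e_m(f)\le\frac{2m}{m-n}\,\Psi_n.$$
*If $\mu$ has dimension at most $d$, then*
$$R_{2n}\ \le\ \sup_{f\in\mathcal F}e_{2n}(f)\ \le\ 4\Psi_n\ \le\ Cd^\beta R_n.$$

**Remark (Individual targets).** The theorem applies to $\mathcal E=\{\Lambda_f\}$. Thus the error on any target $f$ is at most $Cd^\beta$ times the minimax risk of a learner that has half as many examples and is told $\mu$, $\beta$ and the whole envelope $\Lambda_f$.

The upper bound is a short computation, given in Section 8.3. The substance of the theorem is its last inequality, which follows from Theorem 3 below.

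## 5. Agnostic learning algorithm

Given $2n$ examples, the learner takes the points $Z_i$ from the first half and uses the second half as $S$. It returns $\hat f=\hat u\circ\pi_K$, where
$$\hat u\in\operatorname*{argmin}_{u:P_K\to[0,1]}\ L_S(u\circ\pi_K)+\operatorname{pen}(u).$$
We consider two choices of the lists $\mathcal I_k$.

**Version A** ($\kappa=3$). Build nested sets $N_{j+1}\subseteq N_j\subseteq P_k$, $j\in\mathbb Z$, where $N_j$ is maximal with pairwise distances greater than $2^j$. For large $j$, the set $N_j$ is a single root. Give each $z\in N_j\setminus N_{j+1}$ the *scale* $\varrho(z)=2^j$ and a *parent* $z'$, its nearest point in $N_{j+1}$. Then
$$\varrho(z)<\rho(z,z')\le2\varrho(z).$$
Insert the edges $zz'$ one at a time, in nondecreasing order of scale. Each insertion merges two connected components into a set $I_z$. Let $\mathcal I_k$ list these sets.

**Version B** ($\kappa=\ln n$). For $2\le i\le2^k$, list the set formed by $Z_i$ and its nearest neighbor among $Z_1,\dots,Z_{i-1}$.

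**Theorem 2.** *Let $n\ge3$. For every distribution $\mathcal D$ and every slope class,*
$$\mathbb EL_{\mathcal D}(\hat f)-\inf_{f\in\mathcal F}L_{\mathcal D}(f)\le
\begin{cases}C\,8^d\,\Sigma_n&\text{for Version A, if $\mu$ has dimension at most $d$},\\[2pt]
C\,\Sigma_{n/\ln n}&\text{for Version B, for every $\mu$.}\end{cases}$$

**Remark (Computation and adaptivity).** Both versions solve a linear program of polynomial size and predict with one nearest neighbor query. Neither uses $\mu$, $\beta$, $d$ or the class.

The proof, in Section 8.4, bounds the expected penalty of a smooth comparator. For Version A, we charge the oscillation on each $I_z$ to a group of sample points whose neighborhoods have roughly the scale of $z$, and show that no point is charged too much.

## 6. Lower bounds

**Theorem 3.** *For every marginal of dimension at most $d$, every slope class and every $n\ge1$,*
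$$R_n\ge c\,d^{-\beta}\,\Psi_n,\qquad R_n^{\rm ag}\ge c\,d^{-\beta}\,\Gamma_n.$$

We have $\Sigma_n\le(1+\log_2n)\Gamma_n$ and $\Sigma_{n/\kappa}\le\sqrt\kappa\,\Sigma_n$. Hence Version A is always within a factor $O(8^dd^\beta\log n)$ of $R_n^{\rm ag}$, and Version B is within $O(d^\beta\log^{3/2}n)$. When the sum $\Sigma_n$ is dominated by its first or last term, Theorems 1–3 match.

**Corollary 1 (Regular moduli).** *Suppose that $\mu$ has finite dimension and $\Phi(t)\asymp t^\theta\log^b(e/t)$, with $\theta>0$ and $b\ge0$. Then, up to factors independent of $n\ge2$,*
$$R_n\asymp n^{-\theta}\log^bn,\qquad\text{and, if }\theta\ne\tfrac12,\qquad R_n^{\rm ag}\asymp n^{-\theta}\log^bn+n^{-1/2}.$$
*These rates are attained by the nearest neighbor rule and by Version A, respectively.*

To prove Theorem 3 (Section 8.5), we find disjoint cells of mass at most $t$ and place a bump on each. The bumps can be switched on and off independently without violating the envelope at any point, and their total integral is at least $cd^{-\beta}\Phi_\lambda(t)$.

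The next theorem shows that dependence on $d$ is necessary. It is proved in Section 8.6.

**Theorem 4.** *Let $\mathcal F$ be the strong average class with $L=1$.*

*(a) For every sufficiently large integer $d$, there are a marginal of dimension at most $d$ and an $f\in\mathcal F$ such that, for $n=d$,*
$$e_{2n}(f)\ge\tfrac15\qquad\text{and}\qquad R_n\le Cd^{-\beta}.$$

*(b) For all integers $K,m\ge1$, there is a metric space with at most $2^{5mK^2}$ points, and a family of marginals on it, with two properties. Each marginal in the family has $R_n\le2^{-n}+2K^{-\beta}$ for all $n$. Every learner with $m$ examples has expected error at least $3/8$ for some marginal in the family and some target in its class.*

Take $n=\lceil\log_2K\rceil$ and $m=2n$ in (b). The dimension is then $O(K^2\log K)$, and the ratio of the risks is at least $K^\beta/8$. So no learner that is ignorant of $\mu$ can replace $d^\beta$ in Theorem 1 by $o((d/\log d)^{\beta/2})$.

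## 7. Illustrative examples

In this section and in Section 8.7, constants may depend on $d$, $\beta$ and $\alpha$.

**Claim 1.** *Let $\Omega=[-1,1]^d$ with the maximum norm, let $\mu$ have density proportional to $\|x\|^\alpha$, and let $L=1$. Put $\theta_\alpha=\beta/\big(d+\frac{\beta\alpha}{d+\alpha}\big)$. Then $R_n$ has the following order.*

| | worst-case | strong average | weak average |
|---|---|---|---|
| $\alpha=0$ | $n^{-\beta/d}$ | $n^{-\beta/d}$ | $n^{-\beta/d}\log n$ |
| $\alpha>0$ | $n^{-\beta/d}$ | $n^{-\theta_\alpha}$ | $n^{-\theta_\alpha}$ |

*In every entry whose exponent is not $1/2$, we also have $R_n^{\rm ag}\asymp R_n+n^{-1/2}$.*

Thus passing from worst-case to strong average smoothness costs nothing under the uniform distribution. It costs a power of $n$ once the density vanishes polynomially at a single point.

**Claim 2.** *Let $\Omega$ have diameter at most 1 and doubling dimension at most $d$. For every $\mu$, the nearest neighbor rule has risk $O(L^{d/(d+\beta)}n^{-\beta/(d+\beta)})$ on the weak average class. If $d>\beta$, Version A has agnostic excess risk of at most this order plus $O(n^{-1/2})$.*

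**Remark (High probability).** For the strong class, a standard argument also removes the logarithms from the sample complexity in [2, Theorem 3], in every totally bounded space. Put $s=\frac12(\varepsilon/2L)^{1/\beta}$ and partition $\Omega$ into at most $N=\mathcal N_\Omega(s)$ cells of diameter at most $2s$. The cells that meet the sample contribute at most $L(2s)^\beta=\varepsilon/2$ to the nearest neighbor error. The other cells have total mass above $\varepsilon/2$ with probability at most $2^Ne^{-n\varepsilon/2}$. Hence $n\ge2(N+\ln(1/\delta))/\varepsilon$ gives error at most $\varepsilon$ with probability at least $1-\delta$.

## 8. Proofs

### 8.1 Proof of Proposition 1

For $w,w'\in B(x,r)$ with $r>0$ and any $y$,
$$|f(w)-f(w')|\le|f(w)-f(y)|+|f(y)-f(w')|\le2\lambda(y)(\rho(x,y)+r)^\beta.$$
Since also $|f(w)-f(w')|\le1$, item 1 follows. The case $r=0$ is trivial. Item 2 follows from $\rho(x,y)+r\le Q(\rho(x',y)+r')$.

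For fixed $x$, the map $t\mapsto r_t(x)$ is the quantile function of $\rho(x,X_1)$. The $j$-th smallest distance from $x$ is therefore distributed as $r_T(x)$. Integrating over $x$ gives item 3. ∎

### 8.2 Proof of Proposition 2

Write $\mathsf P$ and $\mathsf P_n$ for the true and empirical means. For $s\in(0,1)$, let $u^s=\mathbf 1[u>s]$ and $y^s=\mathbf 1[y>s]$. Then
$$|u(z)-y|=\int_0^1|u^s(z)-y^s|\,ds,\qquad \operatorname{pen}(u)=\int_0^1\operatorname{pen}(u^s)\,ds.$$
It therefore suffices to prove the bound for each fixed $s$, with labels $Y^s$ and the supremum restricted to binary functions $v$.

Put $\ell_{v,k}(x,y)=|v(\pi_k(x))-y^s|$. For $k\ge1$, let $h=\ell_{v,k}-\ell_{v,k-1}$. This function depends only on $v|_{P_k}$, and
$$h^2=|h|=|v\circ\pi_k-v\circ\pi_{k-1}|.$$
Let $\eta=\gamma_k/2\le1/2$. The inequality $e^{\xi-\xi^2}\le1+\xi$, valid for $\xi\ge-1/2$, gives $\mathsf Pe^{-\eta h-\eta^2|h|}\le e^{-\eta\mathsf Ph}$. Hence $D_v=(\mathsf P-\mathsf P_n)h-\eta\mathsf P_n|h|$ satisfies $\mathbb Ee^{n\eta D_v}\le1$. By Jensen's inequality and admissibility,
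$$\mathbb E\max_v\Big[D_v-\frac{\kappa M_k(v)}{n\eta}\Big]\le\frac1{n\eta}\ln\sum_{v:P_k\to\{0,1\}}e^{-\kappa M_k(v)}\le\frac{2\ln6}{\sqrt{n2^k}}.$$
Since $\kappa/(n\eta)=2^{1-k}\gamma_k$, the quantity subtracted from $(\mathsf P-\mathsf P_n)h$ is exactly the $k$-th term of $\operatorname{pen}(v)$.

At level zero, $v\circ\pi_0$ is constant, so
$$\mathbb E\max_v(\mathsf P-\mathsf P_n)\ell_{v,0}=\mathbb E|(\mathsf P-\mathsf P_n)Y^s|\le\frac1{2\sqrt n}.$$
Summing over the levels proves the result, because $\frac12+2\ln6\sum_{k\ge1}2^{-k/2}<10$. ∎

### 8.3 Proof of Theorem 1

The minimum of $m$ uniform variables has density $m(1-t)^{m-1}$. By items 1 and 3 of Proposition 1, every $f\in\mathcal F$ satisfies
$$e_m(f)\le2\int_0^1m(1-t)^{m-1}\Phi(t)\,dt\le2\Psi_n\int_0^1m(1-t)^{m-n-1}\,dt=\frac{2m}{m-n}\Psi_n.$$
Taking $m=2n$ and applying Theorem 3 gives the second statement. ∎

### 8.4 Proof of Theorem 2

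**Lemma 1.** *In both versions, the lists are $\kappa$-admissible.*

*Proof.* In Version A, the sets $I_z$ are the internal nodes of a binary tree whose leaves are the points of $P_k$. For a node $I$, let $W_I$ be the sum in the definition of admissibility, formed for the subtree at $I$. A leaf has $W_I=2$. If $I$ has children $I'$ and $I''$, separating the two constant labelings gives $W_I\le2+e^{-3}W_{I'}W_{I''}$. By induction, $W_I\le4$.

In Version B, a binary $v$ is determined by $v(Z_1)$ and its oscillations on the listed sets. The sum is therefore at most $2(1+1/n)^{2^k-1}\le2e<6$. ∎

Fix $f\in\mathcal F$ and $\lambda\in\mathcal E$ with $\Lambda_f\le\lambda$, and write $a=a_\lambda$.

**Lemma 2.** *Let $\mu$ have dimension at most $d$, let $m=2^k$, and let $Z_1,\dots,Z_m\in\operatorname{supp}\mu$. Let $\delta_q(i)$ be the $q$-th smallest of $\rho(Z_i,Z_1),\dots,\rho(Z_i,Z_m)$. In Version A,*
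$$M_k(f)\le C8^d\sum_{q\in\{2,4,8,\dots,m\}}q^{-2/3}\sum_{i=1}^ma(Z_i,\delta_q(i)).$$

*Proof.* Fix a non-root point $z$ with parent $z'$ and scale $\varrho$. Every point of $I_z$ reaches $z'$ along parent edges whose scales strictly increase and are at most $\varrho$. Thus $I_z\subseteq B(z',4\varrho)$.

*Choosing the points to charge.* The balls $B(z,\varrho/2)$ and $B(z',\varrho/2)$ are disjoint. Let $w$ be the center of one that contains no more sample points than the other, counting multiplicity. Let $\nu(s)$ be the number of indices $i$ with $Z_i\in B(w,s)$.

Put $s_l=\frac\varrho2(1-2^{-l})$, and take the first $l\ge0$ with $\nu(s_{l+1})\le8\nu(s_l)$. It exists because $1\le\nu\le m$, and minimality gives $\nu(s_l)\ge8^l$. Let $q$ be the power of two with
$$\nu(s_{l+1})<q\le2\nu(s_{l+1}).$$
The two disjoint balls together contain at least $q$ sample points, so $2\le q\le m$. The set $G_z=\{i:Z_i\in B(w,s_l)\}$ has at least $q/16$ elements.

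Let $i\in G_z$. The ball of radius $s_{l+1}-s_l=\varrho2^{-l-2}$ around $Z_i$ lies in $B(w,s_{l+1})$, so it contains fewer than $q$ sample points. The ball $B(Z_i,3\varrho)$ contains both of the disjoint balls. Since $2^l\le q^{1/3}$,
$$\frac{\varrho}{4q^{1/3}}\le\delta_q(i)\le3\varrho.\tag{1}$$
Also $I_z\subseteq B(Z_i,7\varrho)$. Apply items 1 and 2 of Proposition 1, with $Q=7\varrho/\delta_q(i)\ge1$, and average over $G_z$. This gives
$$\operatorname{osc}_{I_z}f\le\frac{224}q\sum_{i\in G_z}\frac{\varrho(z)}{\delta_q(i)}\,a(Z_i,\delta_q(i)).\tag{2}$$

*Summing the charges.* Fix $(i,q)$ and consider the points $z$ for which this pair occurs in (2). Those of a given scale $\varrho$ lie in $B(Z_i,4\varrho)$ and have pairwise distances greater than $\varrho$. By (P), there are at most $8^d$ of them. By (1), their scales are powers of two not exceeding $4q^{1/3}\delta_q(i)$. The sum of $\varrho(z)/\delta_q(i)$ over all these $z$ is therefore at most $8^{d+1}q^{1/3}$. Summing (2) over $z$ proves the lemma. ∎

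We now prove the theorem. Put $b_k=\sum_{j=0}^k2^{j-k}\Phi(2^{-j})$. If a random variable $T\in(0,1)$ has $\mathbb ET\le2^{-k}$, then Markov's inequality gives
$$\mathbb E\Phi(T)\le\Phi(2^{-k})+\sum_{j=0}^{k-1}\Phi(2^{-j})\Pr[T>2^{-j-1}]\le2b_k.\tag{3}$$
In particular, Proposition 1 gives $e_i(f)\le4b_k$ whenever $i\ge2^k$. Exchanging the order of summation also gives
$$\sum_{k=0}^K\gamma_kb_k\le\sum_{j=0}^K\gamma_j\Phi(2^{-j})\sum_{h\ge0}2^{-h/2}\le4\Sigma_{n/\kappa}.\tag{4}$$

Let $H=8^d$ in Version A and $H=1$ in Version B. We claim that
$$2^{-k}\,\mathbb EM_k(f)\le CH\sum_{h=1}^k2^{-2h/3}\,b_{k-h}.\tag{5}$$
In Version B, this follows from $\mathbb EM_k(f)=\sum_{i=1}^{2^k-1}e_i(f)\le4\sum_{j<k}2^jb_j$.

In Version A, take $q=2^h$. Then $\delta_q(i)$ is the $(q-1)$-th smallest distance from $Z_i$ to the other $2^k-1$ sample points. The corresponding uniform order statistic has mean $(q-1)/2^k\le2^{h-k}$. By Proposition 1 and (3), $\mathbb E\,a(Z_i,\delta_q(i))\le2b_{k-h}$. Lemma 2 now gives (5).

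Apply Proposition 2 conditionally on the $Z_i$, and compare $\hat u$ with $f|_{P_K}$:
$$\mathbb EL_{\mathcal D}(\hat f)\le\mathbb EL_S(f\circ\pi_K)+\mathbb E\operatorname{pen}(f)+\frac{10}{\sqrt n}.$$
The first term is at most $L_{\mathcal D}(f)+4b_K$, and $\gamma_K>1/\sqrt2$. By the triangle inequality,
$$\mathbb E\|f\circ\pi_k-f\circ\pi_{k-1}\|_{L_1(\mu_n)}\le4b_k+4b_{k-1}.$$
By (5) and $\gamma_k=2^{h/2}\gamma_{k-h}$,
$$\sum_{k=1}^K\gamma_k2^{-k}\,\mathbb EM_k(f)\le CH\sum_{h\ge1}2^{-h/6}\sum_{j=0}^K\gamma_jb_j.$$
Finally, $n^{-1/2}\le\Sigma_{n/\kappa}$ because $\Phi(1)=1$. Combining these bounds with (4) yields
$$\mathbb EL_{\mathcal D}(\hat f)\le L_{\mathcal D}(f)+CH\,\Sigma_{n/\kappa}.$$
Since $f\in\mathcal F$ was arbitrary and $\Sigma_{n/3}\le\sqrt3\,\Sigma_n$, the theorem follows. ∎

### 8.5 Proof of Theorem 3

**Lemma 3.** *Let $\mu$ have dimension at most $d$, let $\lambda$ be an envelope, and let $0<t\le1$. There are finitely many disjoint Borel sets $C_j$ with $\mu(C_j)\le t$, and functions $\phi_j:\Omega\to[0,1]$ vanishing outside $C_j$, such that:*

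1. *for every binary vector $\sigma$, the function $g_\sigma=\sum_j\sigma_j\phi_j$ satisfies $\Lambda_{g_\sigma}\le\lambda$ on all of $\Omega$;*
2. $\sum_j\int\phi_j\,d\mu\ge\Phi_\lambda(t)/(4000\,d^\beta)$.

*Proof.* For $t=1$, take $C_1=\Omega$ and $\phi_1\equiv1$. Now let $t<1$ and write $a=a_\lambda$.

*The cells.* For $k\in\mathbb Z$, let
$$\Omega_k=\{x\in\operatorname{supp}\mu:2^k\le r_t(x)<2^{k+1}\},\qquad\Delta_k=2^{k-2}.$$
Choose a maximal set $V_k\subseteq\Omega_k$ with pairwise distances greater than $\Delta_k/4$. It is countable by separability. Order $V_k$ by independent uniform priorities, and independently draw $U_k$ uniformly from $[\Delta_k/2,\Delta_k]$. For $z\in V_k$, set
$$C_z=B(z,U_k)\setminus\bigcup_{z'\in V_k\text{ preceding }z}B(z',U_k).$$
Since $\Delta_k<r_t(z)$, we have $\mu(C_z)<t$. Cells with the same $k$ are disjoint. On $C_z$, the 1-Lipschitz function $r_t$ takes values in $[\frac342^k,\frac942^k]$. Hence cells whose indices $k$ have the same parity are also disjoint.

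*The bumps.* For $z\in V_k$, write $\Delta=\Delta_k$ and define
$$\phi_z(x)=\tfrac13\,a(z,\Delta)\,\min\Big\{1,\frac{\rho(x,\Omega\setminus C_z)}{\Delta}\Big\}^\beta.$$
We check that $|\phi_z(x)-\phi_z(y)|\le\lambda(x)\rho(x,y)^\beta$ for all $x\ne y$.

If $\rho(x,z)\le2\Delta$, then $a(z,\Delta)\le\lambda(x)(3\Delta)^\beta$. The inequality follows because $\phi_z$ has Hölder constant at most $a(z,\Delta)/(3\Delta^\beta)$.

If $\rho(x,z)>2\Delta$, then $\phi_z(x)=0$, and we may assume $y\in C_z$. In that case
$$\rho(x,y)\ge\rho(x,z)-\Delta\ge\tfrac13(\rho(x,z)+\Delta),$$
so $\phi_z(y)\le\frac13\lambda(x)(\rho(x,z)+\Delta)^\beta\le\lambda(x)\rho(x,y)^\beta$.

A sum of bumps on disjoint cells equals their maximum, so it satisfies the same inequality. This proves item 1 for any finite family of cells of one parity.

*The total integral.* Fix $x\in\Omega_k$ and put $s=\Delta/(32d)$. List the points of $V_k\cap B(x,2\Delta)$ as $z_1,\dots,z_q$, in nondecreasing order of distance from $x$. By (P), $q\le2^{4d}$.

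Among the points of $V_k$ within distance $U_k+s$ of $x$, let $z$ be the first in the random order. Such points exist by maximality of $V_k$, and all of them are in the list. Call $x$ *padded* if $\rho(x,z)\le U_k-s$. In that case $B(x,s)\subseteq C_z$.

If $x$ is not padded, then for some $i$ we have $|U_k-\rho(x,z_i)|\le s$ and $z_i$ precedes $z_1,\dots,z_{i-1}$. These two events are independent, so
$$\Pr[x\text{ is not padded}]\le\sum_{i=1}^q\frac{4s}{\Delta}\cdot\frac1i\le\frac{1+4d\ln2}{8d}\le\frac12.$$
If $x$ is padded, then $\rho(x,z)+r_t(x)\le9\Delta$, and item 2 of Proposition 1 gives
$$\phi_z(x)\ge\frac{a(z,\Delta)}{3(32d)^\beta}\ge\frac{a(x,r_t(x))}{864\,d^\beta}.$$
Points with $r_t(x)=0$ contribute nothing to $\Phi_\lambda(t)$, and the support has full measure. Integrating over $x$ gives
$$\mathbb E\sum_z\int\phi_z\,d\mu\ge\frac{\Phi_\lambda(t)}{1728\,d^\beta}.$$
Fix a realization attaining at least this value. Keep the parity that contributes at least half, and then a sufficiently large finite subfamily. This proves item 2. ∎

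Fix $\lambda\in\mathcal E$, apply the lemma, and draw $\sigma$ uniformly. Every $g_\sigma$ lies in $\mathcal F$. Write $J=\sum_j\int\phi_j\,d\mu$.

*Realizable case.* With probability at least $(1-t)^n$, the sample misses $C_j$. Conditionally on this event, the labeled sample is independent of $\sigma_j$. Any prediction at $x\in C_j$ then has conditional expected error at least $\phi_j(x)/2$. Thus $R_n\ge\frac12(1-t)^nJ$. Taking the supremum over $\lambda$ and $t$ proves the first bound.

*Agnostic case.* Let $1/n\le t\le1$ and $\eta=1/(4\sqrt{nt})\le1/4$. Define $\mathcal D_\sigma$ as follows. For $X\in C_j$, let $Y=\phi_j(X)\zeta$, where $\zeta$ is an independent bit equal to $\sigma_j$ with probability $(1+\eta)/2$. Outside the cells, let $Y=0$.

For each $x$, the map $v\mapsto\mathbb E[|v-Y|\mid X=x]$ is convex and piecewise linear. It is minimized at $g_\sigma(x)$, and all its slopes have absolute value at least $\eta$. Hence every predictor $g$ has excess risk at least $\eta\|g-g_\sigma\|_{L_1(\mu)}$.

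If two vectors $\sigma$ differ only in coordinate $j$, the Kullback–Leibler divergence between their sample laws is at most
$$nt\,\eta\ln\frac{1+\eta}{1-\eta}\le3nt\eta^2=\frac3{16}.$$
By Pinsker's inequality, their total variation distance is below $1/2$. Averaged over the two vectors, the expected value of $|\mathcal A(S)(x)-g_\sigma(x)|$ is therefore at least $\phi_j(x)/4$ for $x\in C_j$. This gives
$$R_n^{\rm ag}\ge\frac{\eta J}4=\frac{J}{16\sqrt{nt}}.$$
Taking the supremum over $\lambda$ and dyadic $t$ completes the proof. ∎

### 8.6 Proof of Theorem 4

Both constructions have the form $\mu=\frac12(\mu_0+\mu_1)$, where $\mu_0$ and $\mu_1$ have disjoint supports and, for some $p>0$,
$$\mathbb E_{X,X'\sim\mu_b}|g(X)-g(X')|\le p\int\Lambda_g\,d\mu_b\qquad\text{for all }g\text{ and }b\in\{0,1\}.\tag{6}$$
Here $X$ and $X'$ are independent. A learner who knows $\mu$ can predict, on each of the two supports, the first label observed there. On the strong class with $L=1$, this gives
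$$R_n\le2^{-n}+p.\tag{7}$$

**Part (a).** For every sufficiently large even $N$, there is a 3-regular graph on $N$ vertices in which each set $A$ with $|A|\le N/2$ has at least $c|A|$ outgoing edges [18]. Take $N=2^{d-1}$ and $K=\lfloor d/2\rfloor$. Give the vertices the metric $\min\{1,\operatorname{dist}/K\}$, where $\operatorname{dist}$ is the graph distance. Add a point $o$ at distance $1/2$ from every vertex. The space has at most $2^d$ points, so its dimension is at most $d$.

Let $\mu_0$ be the point mass at $o$ and let $\mu_1$ be uniform on the vertices. Applying expansion to the level sets of $g$ bounds the left side of (6), for $b=1$, by $C$ times the mean of $|g(x)-g(y)|$ over edges $xy$. Edges have length $1/K$, so (6) holds with $p=CK^{-\beta}$. By (7), $R_d\le Cd^{-\beta}$.

Let $f(o)=0$ and $f=1/2$ on the vertices. Then $\Lambda_f\le1$. A graph ball of radius $K$ has at most $3\cdot2^K$ vertices. So for each test vertex, with probability $1-o(1)$ as $d\to\infty$, a sample of size $2d$ contains $o$ and no vertex within graph distance $K$. The nearest neighbor is then $o$. Hence $e_{2d}(f)\ge\frac14-o(1)$.

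**Part (b).** Put $h=(m+1)K+2$. Let $\Omega$ be the set of $K\times(h+K)$ matrices over $\mathbb F_2$, with the metric $\rho(x,y)=\operatorname{rank}(x-y)/K$. Then $\log_2|\Omega|\le5mK^2$.

For an invertible $(h+K)\times(h+K)$ matrix $G$, let $\mu_b$ be the law of
$$(\xi\mid bI_K)\,G,\qquad \xi\text{ uniform in }\mathbb F_2^{K\times h}.$$
The family of marginals is indexed by $G$. The two supports are at distance 1. The target $f_G=\rho(\cdot,\operatorname{supp}\mu_0)^\beta$ has slope at most 1 and equals $b$ on the support of $\mu_b$.

To verify (6), consider the step $\xi\mapsto\xi+uv^\top$, with $u\in\mathbb F_2^K$ and $v\in\mathbb F_2^h$ independent and uniform. The character indexed by a matrix $W\ne0$ has eigenvalue
$$\mathbb E(-1)^{u^\top Wv}=2^{-\operatorname{rank}W}\le\tfrac12.$$
By Parseval's identity, every real function $F$ satisfies
$$\mathbb E(F(\xi)-F(\xi'))^2\le2\,\mathbb E(F(\xi)-F(\xi+uv^\top))^2,$$
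where $\xi'$ is an independent copy of $\xi$. Apply this to the indicators of the level sets of $g$ and integrate. A step moves the point by at most $1/K$, so (6) holds with $p=2K^{-\beta}$. Now (7) gives the first property.

For the second, draw $G$ uniformly. Write the $m$ training points and the test point as $X_i=(\xi_i\mid b_iI_K)G$, $1\le i\le m+1$. Their labels $b_i$ are independent fair bits. The $(m+1)K$ rows of the $\xi_i$ are linearly independent with probability at least
$$1-\sum_{j=0}^{(m+1)K-1}2^{j-h}\ge\tfrac34.$$
This event is independent of the $b_i$. Given such $\xi_i$ and any values of the $b_i$, the stacked matrix of the $X_i$ is uniform among matrices of full row rank. Conditionally on the event, the test label is thus independent of the training sample and the test point. The expected error, averaged over $G$, is at least $\frac34\cdot\frac12$. ∎

### 8.7 Proofs from Section 7

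We first record an estimate for the weak class. Suppose that, for some $p>0$, we have $\mu(r_t>s)\le C(t/s^d)^p$ for all $s>0$ and $0<t<1$. Since $a_\lambda(x,r)\le\lambda(x)r^\beta$ for $r>0$,
$$\mu\{x:a_\lambda(x,r_t(x))>v\}\le Ls^\beta/v+C(t/s^d)^p.$$
Choose $s^{\beta+dp}=vt^p/L$ and put $\theta=\beta p/(\beta+dp)$. Both terms are then $O((L/v)^{d\theta/\beta}t^\theta)$. As $d\theta/\beta<1$, integration over $0<v<1$ gives
$$\Phi(t)\lesssim(L^{d/\beta}t)^\theta\qquad(0<t<1).\tag{8}$$

**Proof of Claim 1.** By Corollary 1, it suffices to compute $\Phi$. For $0<s\le2$, we have $\mu(B(x,s))\asymp s^d(\|x\|+s)^\alpha$. Therefore
$$t^{1/d}\lesssim r_t(x)\lesssim(t/\|x\|^\alpha)^{1/d}.$$
For the worst-case class, $a_\lambda(x,r)=\min\{1,r^\beta\}$, and integration gives $\Phi(t)\asymp t^{\beta/d}$.

Let $\alpha=0$, so that $r_t\asymp t^{1/d}$. For the strong class, $a_\lambda(x,r)\le\lambda(x)r^\beta$ gives the matching upper bound $\Phi(t)\lesssim t^{\beta/d}$. For the weak class it gives
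$$\Phi(t)\le\int_0^1\min\{1,Ct^{\beta/d}/v\}\,dv\lesssim t^{\beta/d}\log(e/t).$$
For the reverse inequality, take $\lambda(y)=\|y\|^{-d}$. This is a weak-class envelope because $\|X\|^d$ is uniform on $(0,1)$. If $\|y\|\le2\|x\|$, then $\lambda(y)\gtrsim\|x\|^{-d}$. Otherwise $\lambda(y)\rho(x,y)^\beta\ge\|y\|^{\beta-d}/2\ge1/2$. Thus $a_\lambda(x,r)\gtrsim\min\{1,r^\beta\|x\|^{-d}\}$, and integration gives $\Phi(t)\gtrsim t^{\beta/d}\log(e/t)$.

Let $\alpha>0$. If $r_t(x)>s$, then $\|x\|^\alpha\lesssim t/s^d$. Since $\mu(\|x\|\le u)=u^{d+\alpha}$ for $u\le1$, estimate (8) applies with $p=1+d/\alpha$. It gives $\Phi(t)\lesssim t^{\theta_\alpha}$ for the weak class.

It remains to prove the reverse bound for the strong class. Define $u$ and $s$ by $u^{d+\alpha}=s^\beta=t^{\theta_\alpha}$. Then $s\le u$ and $s^du^\alpha=t$. Let
$$\lambda(y)=\begin{cases}c\,s^{-\beta},&\|y\|\le2u,\\ c\,\|y\|^{-\beta},&\|y\|>2u.\end{cases}$$
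Since $d+\alpha>\beta$, this has mean at most 1 for small $c$. Let $\|x\|\le u$. Then $r_t(x)\gtrsim s$, and $\rho(x,y)\ge\|y\|/2$ whenever $\|y\|>2u$. Hence $a_\lambda(x,r_t(x))\gtrsim1$, and $\Phi(t)\gtrsim u^{d+\alpha}=t^{\theta_\alpha}$. ∎

**Proof of Claim 2.** For $s\le1$, partition $\Omega$ into at most $(4/s)^d$ cells of diameter at most $s$. A point with $r_t(x)>s$ lies in a cell of mass below $t$, so $\mu(r_t>s)\le t(4/s)^d$. For $s>1$ the left side is zero. Thus (8) holds with $p=1$ and $\theta=\beta/(d+\beta)$, and Theorem 1 gives the first statement.

The support of any $\mu$ has doubling dimension at most $2d$. If $d>\beta$, then $\theta<1/2$, so $\Sigma_n\lesssim n^{-1/2}+(L^{d/\beta}/n)^\theta$. Theorem 2 gives the second statement. ∎

## 9. Discussion

A single modulus governs learning with average smoothness under each marginal of finite dimension. The learners that attain the resulting rates need no knowledge of the marginal or of the smoothness. Our comparisons concern expected risk and allow a factor 2 in the sample size.

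Two gaps remain. In the agnostic setting, $\Sigma_n$ can exceed $\Gamma_n$ by a logarithmic factor when many scales contribute equally, as for the uniform distribution with $d=2\beta$. We do not determine the exact rate in that case. In the realizable setting, the price of not knowing the marginal lies between $(d/\log d)^{\beta/2}$ and $d^\beta$, up to constants. By Theorem 4(a), any improvement of the upper bound requires a learner other than the nearest neighbor rule.
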